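# Low-Rank Contextual Bandits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time algorithms for contextual bandits whose $m\times n$ matrix of mean rewards has rank $r$, under an arbitrary unknown distribution of contexts. Up to factors polynomial in $r$ and $\log T$, the regret over $T$ rounds is $\sigma^{-1/4}\sqrt{(m+n)T}+(m+n)/\sigma^2$, where $\sigma$ is the smallest nonzero singular value of the normalized reward matrix. For well-conditioned matrices this is the optimal rate, and it improves on the bound $(m+n)^{3/4}\sqrt T$ known for efficient algorithms. With no assumption on the matrix beyond its rank, we obtain regret $(m+n)^{2/5}T^{3/5}$, again in polynomial time. Both results rest on a method for completing a matrix on an arbitrary set of entries that computes a low-rank fit to only a small fraction of the columns.

## 1 Introduction

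Low-rank contextual bandits are a basic model of online recommendation. One of $m$ users arrives, the learner recommends one of $n$ items, and the mean reward is an entry of an unknown matrix of rank $r$. Treating the users separately gives regret of order $\sqrt{mnT}$. Since the matrix has only $r(m+n)$ parameters, one would like an efficient algorithm with regret $\mathrm{poly}(r)\sqrt{(m+n)T}$.

This rate is known when the users fall into $r$ groups with identical preferences [1, 2, 3]. Lee et al. [1] asked about general low-rank matrices, for which their bound is $(m+n)^{1/(3r+2)}T^{(3r+1)/(3r+2)}$. Other work assumes that the matrix is incoherent and well conditioned. Jain and Pal [4], in a model that serves all users simultaneously, obtain $\sqrt T$ regret for rank one and $T^{2/3}$ regret for higher rank. The closest work is that of Jedra et al. [5]. They estimate the singular subspaces, linearize the problem, and run an algorithm for misspecified linear bandits. This is efficient, and gives regret $\tilde O(r^{5/4}(m+n)^{3/4}\sqrt T)$ for nearly square matrices and nearly uniform contexts. They leave the rate $\sqrt{(m+n)T}$ open.

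In this paper we attain that rate in polynomial time for well-conditioned matrices of any rank and shape, under any context distribution. We also give a polynomial-time algorithm for arbitrary matrices of rank $r$. Its regret grows as $T^{3/5}$, which is better than the $T^{2/3}$ of explore-then-commit but does not reach $\sqrt T$.

**Setup and Notation.** The matrix $M\in[-1,1]^{m\times n}$ has rank at most $r\le\min(m,n)$. In round $t$, a context $i_t$ is drawn independently from an unknown distribution $\nu$. The learner pulls an arm $j_t$ and receives an independent draw from a distribution on $[-1,1]$ that depends only on $(i_t,j_t)$ and has mean $M_{i_tj_t}$. The regret is
$$R_T=\mathbf E\sum_{t=1}^T\Big(\max_jM_{i_tj}-M_{i_tj_t}\Big).$$
We write $N=m+n$ and assume $T\ge N$. Rows with $\nu_i=0$ play no role, and we take them to be zero. The conditioning of the problem is measured by
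$$\sigma(M,\nu)=\text{the smallest nonzero singular value of }\ \mathrm{diag}(\nu)^{1/2}M/\sqrt n .$$

Let $L=\lceil c_0\log T\rceil$ for a large absolute constant $c_0$. We write $A\lesssim B$ if $A\le(rL)^cB$ for an absolute constant $c$. An event is *negligible* if it is a union of $\mathrm{poly}(T,L)$ events of probability $e^{-\Omega(L)}$. We choose $c_0$ so that all the negligible events below have total probability at most $1/T$, and so that $2^L$ exceeds the polynomials in $T$ and $L$ that arise.

Vector norms are Euclidean, and $\|x\|_V^2=x^\top Vx$. Polynomial time means total time polynomial in $m,n,T$, with an exponent independent of $r$. The only numerical subroutines we use are linear programming, ridge regression and the singular value decomposition (SVD).

## 2 Learning in Polynomial Time

### 2.1 Guarantee for well-conditioned matrices

Our first guarantee assumes that the learner knows a lower bound on $\sigma(M,\nu)$.

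**Theorem 1.** *There is a polynomial-time algorithm that, given $m,n,r,T$ and $\sigma\in(0,1]$, satisfies*
$$R_T\lesssim\sigma^{-1/4}\sqrt{(m+n)T}+\frac{m+n}{\sigma^2}$$
*for every $M$ of rank at most $r$ and every $\nu$ with $\sigma(M,\nu)\ge\sigma$.*

In the homogeneous setting of [5], the rank, incoherence and condition number are constant and $\nu$ is nearly uniform. If the largest entry of $M$ is of constant order, then so is $\sigma(M,\nu)$, and Theorem 1 gives regret $\tilde O(\sqrt{(m+n)T})$.

This rate is optimal up to logarithms, even for $r\le2$ and constant $\sigma$. A matrix with identical rows is an $n$-armed bandit, which forces regret $\Omega(\sqrt{nT})$. Rows of the form $(a_i,\dots,a_i,b_i,\dots,b_i)$ are unrelated two-armed bandits, which force regret $\Omega(\sqrt{mT})$ even if half of the rows are fixed so as to make $\sigma$ constant.

### 2.2 Guarantee for arbitrary matrices

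The same method applies when nothing is known about the singular values or the singular vectors.

**Theorem 2.** *There is a polynomial-time algorithm that, given $m,n,r,T$, satisfies*
$$R_T\lesssim(m+n)^{2/5}\,T^{3/5}$$
*for every $M$ of rank at most $r$ and every $\nu$.*

Both theorems are proved in Appendix A.1. The algorithm eliminates arms in phases, and the surviving context–arm pairs form a *mask*. Pulls inside the mask incur little regret, while pulls outside it may incur constant regret. Section 3 shows how to estimate the masked entries once latent vectors are available for a few columns. Section 4 obtains those vectors with few pulls outside the mask.

The table compares the guarantees, omitting factors polynomial in $r$ and $\log T$. In every row, $T$ counts individual recommendations.

| | Assumptions on $M$ and $\nu$ | Regret |
|---|---|---|
| Jain and Pal [4] | incoherent, well conditioned, users served equally | $N^{1/3}T^{2/3}$ |
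| Jedra et al. [5] | incoherent, well conditioned, nearly uniform | $N^{3/4}T^{1/2}$ |
| Theorem 1 | well conditioned | $N^{1/2}T^{1/2}$ |
| Lee et al. [1] | no incoherence or conditioning | $N^{1/(3r+2)}T^{(3r+1)/(3r+2)}$ |
| Theorem 2 | none | $N^{2/5}T^{3/5}$ |

## 3 Completing a Matrix on an Arbitrary Mask

In this section the rows of $M$ may be repeated, up to $\mathrm{poly}(T)$ rows in total. We fix an accuracy $\eta\le1$ with $1/\eta\le\mathrm{poly}(T,L)$, and a table $Y$ with entries in $[-1,1]$ such that $|Y_{ij}-M_{ij}|\le\eta$ everywhere. A *query* reveals one entry of $Y$, and a *batch* is a set of queries made together. A mask $E$ is any set of entries, and row $i$ *meets* column $j$ if $(i,j)\in E$.

A small average error on the mask is not enough for our purpose. Suppose that $n$ rows have $D$ masked entries each. An estimate that is wrong on only a $1/D$ fraction of the mask can miss the best arm of every row. Moreover, $n$ random queries expose only about $n/D$ of its errors, far fewer than the number of parameters. We will show that about $n/D$ examples are nevertheless enough to make progress.

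All low-rank fitting is confined to one subroutine. Set
$$d=rL,\qquad\gamma=15rd\,\eta,\qquad\zeta=\eta/(3T),$$
and let $\Gamma$ be the set of points of $(\zeta/d)\mathbb Z^d$ in the unit ball. Then $\ln|\Gamma|\lesssim1$. Rounding toward zero moves any vector of the unit ball to a point of $\Gamma$ at distance at most $\zeta$.

**Definition.** An *embedding routine* receives parameters $\ell,u,\beta$, a set $J$ of at most $\min(\ell,2n)$ columns, and row weights $\pi_i\ge0$ with $\sum_i\pi_i\le1$. Copies of a column count as different columns. Every row with $\pi_i>0$ has $\pi_i\le u/\ell$ and meets at most $u$ columns of $J$.

The routine returns a vector $y_j\in\Gamma$ for each $j\in J$. Row $i$ is *explained* if there is an $x_i\in\mathbb R^d$ with $\|x_i\|\le3T$ such that
$$|\langle x_i,y_j\rangle-Y_{ij}|\le\gamma\quad\text{for every }j\in J\text{ that row }i\text{ meets.}$$
We require that, except with negligible probability, the unexplained rows have total weight at most $\beta$.

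### 3.1 Predicting from a few columns

Call a mask *balanced* if it has $\bar m\ge n$ nonempty rows, each with at most $2D$ entries, where $D=|E|/\bar m$. Its columns may have very different sizes. Put $h=\lceil|E|/n\rceil$, and split a column with $e$ masked entries into $\lceil e/h\rceil$ copies, each holding at most $h$ of those entries. From now on, "column" means such a copy.

We view each column as $h$ *slots*, some of which may be empty. There are at most $2n$ columns and at most $nh+|E|\le3|E|$ slots. Also $h\le\bar m$ and $\bar m/h\le n/D$.

We use the parameters
$$\theta=\frac1{100L},\quad q=\frac{12d}\theta,\quad s=\frac{2dq}\theta,\quad a=\frac{4s}\theta,\quad\rho=\sqrt{2a}\,\gamma,$$
$$k=\Big\lceil\frac{s\bar m}h\Big\rceil,\qquad\ell=\Big\lceil\frac{k\ln(2n|\Gamma|)}{\theta^2}\Big\rceil.$$
They satisfy $\rho\lesssim\eta$, $kh\le2s\bar m$, $\ell h\lesssim\bar m$ and $\ell\lesssim n/D$.

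Given samples from a distribution $\mu$ on $E$, the following procedure builds a predictor $Z$. As in partial matrix completion [6], the predictor may abstain.

1. **Embed.** Draw a *pool* of $\ell$ independent entries from $\mu$, and let $J$ be the set of their columns. A row is *busy* if it meets the columns of more than $u=2a\ell/k$ pool entries. Consider choosing a uniform pool entry and then, with equal probabilities, either its row or a uniform slot of its column. Let $\pi_i$ be the probability of obtaining row $i$, reset to zero if $i$ is busy. Thus $\pi_i\le u/\ell$. Call the embedding routine with $\beta=\theta/(2q)$.

2. **Regress the rows.** Draw $k$ pool entries uniformly with replacement, and call their columns *anchors*, counted with multiplicity. A row is *overloaded* if it meets more than $a$ anchors. In every other row $i$, query the anchors that it meets. Summing over these anchors, set
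$$\Sigma_i=\zeta^2I+\sum_jy_jy_j^\top,\qquad\hat x_i=\Sigma_i^{-1}\sum_jY_{ij}y_j .$$

3. **Regress the columns.** In every column $j$, draw $q$ slots uniformly with replacement. Discard empty slots and overloaded rows. The remaining rows are the *witnesses* of $j$, and we query their entries in column $j$. Summing over the witnesses, set
$$S_j=I+\sum_i\Sigma_i^{-1},\qquad V_j=\rho^2I+\sum_i\hat x_i\hat x_i^\top,\qquad\hat y_j=V_j^{-1}\sum_iY_{ij}\hat x_i .$$

4. **Predict or abstain.** For $(i,j)\in E$, predict $Z_{ij}=\langle\hat x_i,\hat y_j\rangle$ if row $i$ is not overloaded and
$$\mathrm{tr}(S_j^{-1}\Sigma_i^{-1})\le1,\qquad\hat x_i^\top V_j^{-1}\hat x_i\le1. \tag{1}$$
Otherwise abstain.

We say that $Z$ *errs* at an entry if it predicts there and $|Z_{ij}-Y_{ij}|>4\rho$.

**Theorem 3.** *Fix any balanced mask $E$ and any distribution $\mu$ on $E$. In expectation, $Z$ abstains on at most $2\theta|E|$ entries, and the entries where it errs have $\mu$-probability at most $4\theta$.*

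*Proof.* We use two elementary facts, proved in Appendix A.3. Lemma 1 states that for i.i.d. positive semidefinite $d\times d$ matrices $P_0,\dots,P_w$ and a fixed $H\succ0$,
$$\mathbf E\min\Big\{1,\ \mathrm{tr}\big[(H+P_1+\dots+P_w)^{-1}P_0\big]\Big\}\le\frac{2d}w. \tag{2}$$
Lemma 2 states that if $V=\lambda^2I+\sum_tv_tv_t^\top$ and $\hat x=V^{-1}\sum_tz_tv_t$, then every $x$ satisfies
$$\|\hat x-x\|_V^2\le\lambda^2\|x\|^2+\sum_t\big(z_t-\langle x,v_t\rangle\big)^2. \tag{3}$$

*Abstentions.* At most $kh/a\le\theta\bar m/2$ rows are overloaded, and they hold at most $\theta|E|$ entries.

Now condition on Steps 1 and 2. Apply (2) to independent slots of a column, first with the matrices $\Sigma_i^{-1}$ and then with $\hat x_i\hat x_i^\top$, assigning the zero matrix to discarded slots. Each test in (1) fails on a uniform slot with probability at most $2d/q$. The tests therefore cause at most $(4d/q)\cdot3|E|=\theta|E|$ abstentions in expectation.

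*Errors on the pool.* Let $(i,j)$ be a uniform pool entry, drawn independently of Steps 2 and 3. We exclude three events.

(a) Some busy row is not overloaded. The number of anchors that a busy row meets is binomial with mean above $2a$. By the Chernoff bound, this event has probability at most $\bar me^{-a/4}$, which is negligible.

(b) Row $i$, or a witness of $j$, is neither busy nor explained. Given Step 1, this has probability at most $2q$ times the weight of the unexplained rows. Its probability is thus at most $2q\beta=\theta$ plus a negligible term.

(c) The witnesses $i'$ of $j$ satisfy $\sum_{i'}y_j^\top\Sigma_{i'}^{-1}y_j>1$. Given Step 1, the column $j$ and the $k$ anchors are i.i.d. Define $\Sigma_{i'}$ by the formula of Step 2 for overloaded rows as well. For each fixed row $i'$, applying (2) to the matrices $\mathbb I\{(i',j)\in E\}\,y_jy_j^\top$ gives
$$\mathbf E\Big[\mathbb I\{(i',j)\in E\}\min\{1,\ y_j^\top\Sigma_{i'}^{-1}y_j\}\Big]\le\frac{2d}k .$$
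Step 3 draws each row of column $j$ an expected $q/h$ times, independently of the anchors. By Markov's inequality, event (c) has probability at most $(q/h)\,\bar m\,(2d/k)\le2dq/s=\theta$.

Together these events have probability at most $3\theta$. Suppose that none occurs and that $Z$ predicts at $(i,j)$. Let $i'$ be either $i$ or a witness of $j$. This row is not overloaded, hence not busy, hence explained by some $x_{i'}$. By (3),
$$\|\hat x_{i'}-x_{i'}\|_{\Sigma_{i'}}^2\le\eta^2+a\gamma^2\le\rho^2 .$$
Since $j\in J$ and row $i'$ meets $j$, the Cauchy–Schwarz inequality gives
$$|\langle\hat x_{i'},y_j\rangle-Y_{i'j}|\le\rho\,\|y_j\|_{\Sigma_{i'}^{-1}}+\gamma. \tag{4}$$
Because (c) does not occur, the squares of the right side sum over the witnesses to at most $2\rho^2+2q\gamma^2\le3\rho^2$. Applying (3) to Step 3, we get $\|\hat y_j-y_j\|_{V_j}\le2\rho$.

The second test in (1) now gives $|\langle\hat x_i,\hat y_j-y_j\rangle|\le2\rho$. The first test implies $\Sigma_i^{-1}\preceq S_j$, so $\|y_j\|_{\Sigma_i^{-1}}^2\le y_j^\top S_jy_j\le2$. Using (4) for row $i$,
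$$|Z_{ij}-Y_{ij}|\le2\rho+\sqrt2\rho+\gamma\le4\rho .$$
Hence $Z$ errs on an expected fraction at most $3\theta$ of the pool.

*From the pool to $\mu$.* We use a sample compression argument [7], in which the anchors play the role of the fingerprint in the graph container method [8]. Fix the slots drawn in Step 3, which are independent of the pool. Since $Y$ is fixed, the entire predictor $Z$ is determined by the list of anchors and their vectors. So $Z$ belongs to a family of at most $(2n|\Gamma|)^k$ predictors that does not depend on the pool.

By Hoeffding's maximal inequality, the expected maximum over this family of the error under $\mu$ minus the error on the pool is at most $\sqrt{k\ln(2n|\Gamma|)/(2\ell)}\le\theta$. This proves the theorem. ∎

### 3.2 Guarantee for entire rows

We now remove the errors of a first predictor by training further predictors on those errors, as in boosting by filtering [9]. A predictor trained only on the errors might be wrong on most of the mask. We therefore smooth the training distribution by mixing it with the uniform distribution on $E$.

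**Theorem 4.** *Fix any mask $E$ and any $\kappa\ge1$, and let $C=13\rho/\eta$, which depends only on $r$ and $L$ and satisfies $C\lesssim1$. Given an embedding routine, there is a polynomial-time algorithm that returns an estimate $\hat M$ with*
$$\mathbf E\,\#\big\{i:\ |\hat M_{ij}-M_{ij}|>C\eta\text{ for some }(i,j)\in E\big\}\le4nL^2 .$$
*It makes $\lesssim1$ calls to the routine, each with $\ell\lesssim n/\kappa$ and $u,1/\beta\lesssim1$. Its own queries lie in $E$ and form $\lesssim1$ batches. Except with negligible probability, each batch has $\lesssim\kappa$ queries per row.*

*Proof.* First let $E$ be balanced. Build $Z^0$ by Theorem 3 with $\mu$ uniform on $E$, and let $H_0$ be the set of entries where it predicts. We construct sets $H_0\supseteq H_1\supseteq\dots\supseteq H_L$, and write
$$F_t=\{(i,j)\in H_t:\ |Z^0_{ij}-Y_{ij}|>12\rho\}.$$
One query decides whether an entry lies in $F_t$.

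In step $t$, query $2\ell h$ independent uniform entries of $E$. If fewer than $\ell$ of them lie in $F_{t-1}$, put $H_t=H_{t-1}$. Otherwise the first $\ell$ that do are independent uniform samples from $F_{t-1}$, so we can form a pool from
$$\mu_t=\tfrac12\,\mathrm{unif}(F_{t-1})+\tfrac12\,\mathrm{unif}(E).$$
Build $Z^t$ from this pool. Obtain $H_t$ by deleting from $H_{t-1}$ every entry where $Z^t$ abstains or $|Z^t_{ij}-Z^0_{ij}|>8\rho$. At the end, output $Z^0$ on $H_L$ and leave $E\setminus H_L$ unresolved.

At an unresolved entry, some $Z^t$ with $t\ge0$ abstains or errs. By Theorem 3, and the uniform component of $\mu_t$, each predictor does so on at most $10\theta|E|$ entries in expectation. Hence
$$\mathbf E|E\setminus H_L|\le10\theta(L+1)|E|\le|E|/2. \tag{5}$$

If $|F_{t-1}|\ge n$, the number of queried entries in $F_{t-1}$ is binomial with mean at least $2\ell$, so the pool is formed with probability at least $3/4$. An entry of $F_{t-1}$ then survives only if $Z^t$ errs there. This happens on an expected fraction at most $8\theta\le1/4$ of $F_{t-1}$. In all cases, therefore, $\mathbf E|F_t|\le\frac12\mathbf E|F_{t-1}|+n$, which gives
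$$\mathbf E|F_L|\le2n+1. \tag{6}$$
On $H_L\setminus F_L$, the output is within $12\rho+\eta\le C\eta$ of $M$.

For a general mask, repeat the following $L$ times on the entries that are still unresolved.

- In each row with at most $\kappa$ such entries, query them all and output the answers.
- Group the other rows by the dyadic interval containing their number of unresolved entries. There are at most $L$ groups.
- Abandon every group with fewer than $n$ rows, and output zero on its unresolved entries. Each other group is a balanced mask with $D>\kappa$, and we run the procedure above on it.

By (5), the expected number of entries unresolved at the end is at most $2^{-L}|E|\le1$, and we output zero on them. By (6), each of the at most $L^2$ groups spoils at most $2n+1$ rows in expectation, whether or not it is abandoned. The total is at most $4nL^2$.

It remains to count the queries per row in a balanced mask. Step 2 makes at most $a$. In Step 3 the expected number is at most $2Dq/h\le2q$, and in a search for $F_{t-1}$ it is at most $4\ell h/\bar m\lesssim1$. The last two counts are sums of independent indicators, so the Chernoff bound completes the proof. ∎

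## 4 Embedding a Few Columns

In the bandit problem, the rows of Section 3 will be copies of contexts, and a query will cost about $1/\eta^2$ pulls. We give two embedding routines. The first works for any matrix, but makes its queries outside the mask. The second replaces them with cheaper measurements when $\eta<\sigma$.

**Theorem 5.** *For $u,1/\beta\lesssim1$, there are polynomial-time embedding routines with the following costs, except with negligible probability.*

*(a) For any $M$, a call makes $\lesssim\ell$ queries, possibly outside the mask. They form $\lesssim1$ batches with $\lesssim1$ queries per row.*

*(b) If $\sigma(M,\nu)\ge\sigma$, then after a single preliminary stage of $O(NL/\sigma^2)$ rounds, a call makes one batch of at most $u$ queries per row, all inside the mask, and measures $\lesssim\ell$ rows and columns. Measuring a row takes $\lesssim1/(\sigma\eta)$ pulls in its context. Measuring a column takes $\lesssim1/(\sigma\eta)$ pulls in whichever contexts arrive.*

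The proof is in Appendix A.2. Routine (a) selects columns greedily, in the manner of adaptive matrix completion [10]. Routine (b) uses the linearization of [5, 11], whose error is the product of a row error and a column error. Its preliminary stage weights the contexts by their smoothed empirical frequencies, a technique of Foygel et al. [12], so that no lower bound on $\nu_i$ is needed.

The rates come from balancing two costs. Querying the short rows in full multiplies the number of cheap pulls by $\kappa$, while the number of expensive pulls falls as $1/\kappa$. For a target regret of $\epsilon$ per round, the two balance at $\kappa=\max(\epsilon,\sigma)^{-1/2}$.

## 5 Discussion

We have shown that regret $\sqrt{(m+n)T}$, up to factors polynomial in the rank and $\log T$, is attainable in polynomial time for well-conditioned low-rank bandits. We have also shown that no conditioning or incoherence is needed to improve efficiently on $T^{2/3}$.

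Two questions remain. The powers of $r$ and $\log T$ in our bounds are large, and we have not optimized them. More importantly, we do not know whether the factor $\sigma^{-1/4}$, or the exponent $3/5$, is necessary for efficient algorithms. In our analysis, both are due to the pulls that the embedding routine makes outside the mask.

## A Proofs

We use the following form of the Chernoff bound. For a binomial variable $X$ and any $t>0$, each of the inequalities
$$X\le2\,\mathbf EX+t,\qquad\mathbf EX\le2X+t \tag{7}$$
fails with probability at most $e^{-t/2}$.

### A.1 Proof of Theorems 1 and 2

For Theorem 1, put $\kappa=\sigma^{-1/2}$ and begin with the preliminary stage of Theorem 5(b), which costs regret $O(NL/\sigma^2)$. We may assume $\sigma^{-2}\le T$, since the claim is otherwise trivial. For Theorem 2, put $\kappa=(T/N)^{1/5}$ and $\sigma=0$. In both cases let $\epsilon=\sqrt{\kappa N/T}$, so that
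$$\frac{\kappa N}\epsilon=\epsilon T,\qquad\kappa^2\ge\frac1{\max(\epsilon,\sigma)}. \tag{8}$$
It suffices to show that the remaining regret is $\lesssim\epsilon T$. We may assume $\epsilon\le1/2$.

**The algorithm.** Each context has a set of active arms, initially all arms. In any round with no prescribed pull, the learner pulls an active arm. There is one phase for each $p\ge1$ with $g_p=2^{-p}\ge\epsilon$, and so there are at most $L$ phases. Phase $p$ uses $\eta=g_p/C$ and $m_p=\lceil Ng_p/\epsilon\rceil$.

1. Observe the next $m_p$ contexts, and let $c_i$ count the occurrences of context $i$. *Keep* context $i$ if $c_i\ge2L$. Form a matrix with $c_i$ copies of the row of each kept context. Its mask consists of the active arms.
2. Run Theorem 4, using routine (b) if $\eta<\sigma$ and routine (a) otherwise. Answer a new query by averaging $\tau=\lceil2L/\eta^2\rceil$ fresh pulls, made as its context arrives. Reuse the answer if a query is repeated. Each batch lasts until all its pulls have been made.
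3. For each kept context, take the entrywise median of the estimates of its copies. Deactivate the arms whose estimate is more than $2g_p$ below the largest estimate of an active arm.

The algorithm stops at round $T$, and its running time is polynomial. For the analysis, we let it continue beyond round $T$ without counting further regret.

We may imagine that the $\tau$ rewards for every copy and arm are drawn before Step 2. This gives a table $Y$ that is independent of the other randomness in Step 2. By Hoeffding's inequality, $Y$ is within $\eta$ of $M$ everywhere, except with negligible probability. So Theorem 4 applies conditionally on $Y$. Negligible events contribute $O(1)$ to the regret.

**Length of a phase.** By (7) with $t=L$, except with negligible probability,
$$\nu_i\le\frac{2c_i+L}{m_p}\ \text{ for all }i,\qquad\nu_i\ge\frac{c_i}{4m_p}\ \text{ for all kept }i. \tag{9}$$
Consider a batch that needs at most $b$ pulls per copy. In $8m_pb$ rounds, a kept context arrives at least $2c_ib$ times in expectation. It arrives fewer than $c_ib$ times with probability at most $e^{-c_ib/4}\le e^{-L/2}$. So the batch ends within $8m_pb$ rounds, except with negligible probability.

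There are $\lesssim1$ batches, each with $b\lesssim\kappa/g_p^2$. This includes the row measurements of routine (b), because that routine is used only when $1/(\sigma\eta)<1/\eta^2$. Apart from column measurements, the phase therefore lasts
$$T_p\lesssim m_p\kappa/g_p^2 \tag{10}$$
rounds.

**Pulls outside the mask.** These are the queries of routine (a) and the measurements of routine (b). By Theorems 4 and 5, and then (8), their number in a phase is
$$\lesssim\frac n\kappa\cdot\frac1{g_p\max(g_p,\sigma)}\le\frac{n\kappa}\epsilon\le\epsilon T .$$
Each costs regret at most $2$.

**Pulls of active arms.** Say that a context *fails* in phase $p$ if it is not kept, or if its median estimate is wrong by more than $g_p$ on an active arm. Let $\mathcal F_p$ be the set of failing contexts. If a kept context fails, at least half of its copies are among the rows counted in Theorem 4. By (9), and ignoring negligible events,
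$$\mathbf E\,\nu(\mathcal F_p)\le\frac{5Lm+16nL^2}{m_p}\lesssim\frac\epsilon{g_p}. \tag{11}$$

Suppose a context has not failed before phase $p$. Then it starts that phase with an optimal arm active, and with every active arm within $8g_p$ of optimal. This is trivial for $p=1$, and Step 3 preserves it because $4g_p=8g_{p+1}$. Active sets only shrink, so a context that first fails in phase $p$ loses at most $8g_p$ on every later pull of an active arm.

Each arriving context is independent of the phases already completed. After the last phase, a context that never failed loses at most $8\epsilon$ per round. By (10) and (11), the regret from active arms is therefore
$$\lesssim\epsilon T+\sum_pg_p\Big(\frac{m_p\kappa}{g_p^2}+\frac{\epsilon T}{g_p}\Big)\lesssim\epsilon T+\frac{\kappa N}\epsilon=2\epsilon T .$$
This proves both theorems. ∎

### A.2 Proof of Theorem 5

A *draw from $\pi$* returns row $i$ with probability $\pi_i$, and returns nothing with the remaining probability. If a routine cannot be completed as described, it returns zero vectors.

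#### A.2.1 Routine (a)

For each $j\in J$, make $w=\lceil c_1r^2L/\beta\rceil$ draws from $\pi$, where $c_1$ is a large absolute constant. Let $I_j$ be the set of rows obtained, and query column $j$ in these rows.

Start with $G=\emptyset$, and write $Y_{iG}=(Y_{ig})_{g\in G}$. For each $j\in J$, solve the linear program
$$\text{find }c_j\in[-1,1]^G\ \text{ such that }\ |Y_{ij}-\langle Y_{iG},c_j\rangle|\le(|G|+2)\eta\ \text{ for all }i\in I_j. \tag{12}$$
If some program is infeasible, add one such column to $G$, query that column in all the drawn rows, and repeat. Once all the programs are feasible, return $y_j=c_j/\sqrt{|G|}$, padded with zeros to dimension $d$ and rounded to $\Gamma$. If $G$ is empty, return zeros.

**At most $d$ columns are added.** By the SVD, $M_{ij}=\langle\phi_i,\psi_j\rangle$ for vectors in $\mathbb R^r$ with $\|\phi_i\|\le\sqrt n$ and $\|\psi_j\|\le1$. Put $\Psi_G=\zeta^2I+\sum_{g\in G}\psi_g\psi_g^\top$.

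If $\psi_j^\top\Psi_G^{-1}\psi_j\le1$, then $\psi_j=\sum_gc_g\psi_g+\zeta z$ for some $c,z$ with $\|c\|^2+\|z\|^2\le1$. In that case $|M_{ij}-\langle M_{iG},c\rangle|\le\eta$ in every row, so (12) is feasible. Each added column therefore has $\psi_j^\top\Psi_G^{-1}\psi_j>1$, and at least doubles $\det\Psi_G$. It follows that
$$2^{|G|}\le(1+2n/\zeta^2)^r\le2^{rL}=2^d .$$

The routine thus makes at most $(d+1)w\ell$ queries, in at most $d+1$ batches. Each row is drawn at most $wu$ times in expectation, so (7) gives the bound per row.

**Most rows are explained.** Let $z_j=\psi_j-\sum_gc_{jg}\psi_g$ and $\eta'=(2d+3)\eta$. By (12), $|\langle\phi_i,z_j\rangle|\le\eta'$ for all $i\in I_j$.

The $\varepsilon$-net theorem [13] states that, for a set system of VC dimension $v$, a sample of size $O(\alpha^{-1}(v\log(v/\alpha)+\log(1/\delta)))$ meets every set of probability above $\alpha$, with probability at least $1-\delta$. The sets $\{i:|\langle\phi_i,z\rangle|>\eta'\}$, for $z\in\mathbb R^r$, are unions of two halfspaces and have VC dimension $O(r)$. Taking $\alpha=\beta/r$, we get that, except with negligible probability,
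$$\pi\{i:\ |\langle\phi_i,z_j\rangle|>\eta'\}\le\beta/r\qquad\text{for every }j\in J .$$

Among the vectors $z_j$, choose a basis of their span with maximum volume. By Cramer's rule, every $z_j$ is a combination of these at most $r$ vectors with coefficients in $[-1,1]$. (This is a barycentric spanner [14], and it is used only in the analysis.) Hence, outside a set of rows of weight at most $\beta$, we have $|\langle\phi_i,z_j\rangle|\le r\eta'$ for all $j\in J$ at once.

For such a row, take $x_i=\sqrt{|G|}\,Y_{iG}$, whose norm is at most $|G|\le2n\le3T$. Including the rounding error,
$$|\langle x_i,y_j\rangle-Y_{ij}|\le r\eta'+(d+1)\eta+\eta\le\gamma .$$
So the row is explained.

#### A.2.2 Routine (b)

**The preliminary stage.** Let $r'\le r$ be the rank of $M$. Set $\lambda=\sigma^2/(2m)$ and $T_0=\lceil c_2NL/\sigma^2\rceil$, where $c_2$ is a large absolute constant.

Use $T_0$ rounds to compute the empirical frequencies $\hat\nu_i$ of the contexts, and smooth them to $\check\nu_i=\hat\nu_i+\lambda$. By (7) with $t=\lambda T_0$, except with negligible probability,
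$$\tfrac12(\nu_i+\lambda)\le\check\nu_i\le2(\nu_i+\lambda)\qquad\text{for all }i .$$

Define $W=\mathrm{diag}(\nu_i/\sqrt{\check\nu_i})\,M/\sqrt n$. Since $\nu_i^2/\check\nu_i\ge(\nu_i-\lambda)/2$, every unit vector $v$ in the row space of $M$ satisfies
$$\|Wv\|^2\ge\tfrac12\big(\sigma^2-\lambda\|Mv\|^2/n\big)\ge\tfrac12(\sigma^2-\lambda m)=\sigma^2/4 .$$
Thus $W$ has $r'$ nonzero singular values, all at least $\sigma/2$.

For $T_0$ more rounds, pull uniformly random arms. A round with context $i$, arm $j$ and reward $\xi$ gives the matrix $X=\xi\sqrt{n/\check\nu_i}\;e_ie_j^\top$. As in the calculation for smoothed weights in [12], we have
$$\mathbf EX=W,\qquad\|X\|_{\rm op}\le N/\sigma,\qquad\mathbf EXX^\top\preceq2nI,\qquad\mathbf EX^\top X\preceq2mI .$$

We apply the matrix Bernstein inequality [15] in the following form. If an $m\times n$ random matrix has norm at most $R$, and both of its second moments have norm at most $v$, then the average of $T_0$ independent copies is within $O(\sqrt{vL/T_0}+RL/T_0)$ of the mean in operator norm, except with probability $Ne^{-L}$. For large $c_2$, our average $\hat W$ therefore satisfies $\|\hat W-W\|_{\rm op}\le\sigma/16$.

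By Weyl's inequality, exactly $r'$ singular values of $\hat W$ exceed $\sigma/4$, and these are at least $7\sigma/16$. Let $\hat U$ and $\hat V$ hold the corresponding singular vectors. Let $A_i$ and $B_j$ be the rows of $A=\mathrm{diag}(\check\nu)^{-1/2}\hat U$ and $B=\sqrt n\,\hat V$. The learner knows these vectors, and they satisfy
$$\sum_i\nu_i\|A_i\|^2\le2r,\qquad\frac1n\sum_j\|B_j\|^2\le r. \tag{13}$$

Define
$$f_i=\frac1n\sum_jM_{ij}B_j,\qquad b_j=\sum_i\nu_iM_{ij}A_i,\qquad Q=\frac1nA^\top\mathrm{diag}(\nu)MB .$$
Since $Q=\hat U^\top W\hat V$, its smallest singular value is at least $\sigma/4$. Write $M=UV^\top$ with $r'$ columns in each factor. Then $Q$ is the product of the square matrices $A^\top\mathrm{diag}(\nu)U$ and $V^\top B/n$, so both are invertible. Cancelling them gives
$$M_{ij}=f_i^\top Q^{-1}b_j,\qquad\|Q^{-1}\|_{\rm op}\le4/\sigma. \tag{14}$$

**Measurements.** Pulling a uniform arm $j$ in context $i$ gives the unbiased estimate $\xi B_j$ of $f_i$. Pulling arm $j$ in an arriving context $i$ gives the unbiased estimate $\xi A_i$ of $b_j$. By (13), both estimates have expected squared norm at most $2r$.

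Let $\delta=\sqrt{\sigma\eta}/2$. A coordinatewise median of means over $O(r^2L/\delta^2)\lesssim1/(\sigma\eta)$ fresh pulls gives an estimate $\hat f_i$ or $\hat b_j$ with error at most $\delta$, except with negligible probability. This is what we mean by measuring a row or a column.

**A call.** Make $w=\lceil(\ell\ln|\Gamma|+L)/\beta\rceil\lesssim\ell$ draws from $\pi$, and let $I$ be the set of rows obtained. Query the masked entries of $I\times J$, and measure the rows of $I$ and the columns of $J$.

By linear programming, find vectors $\alpha_j$ and $\alpha'_i$ such that the matrix
$$X_{ij}=\langle\hat f_i,\alpha_j\rangle+\langle\alpha'_i,\hat b_j\rangle,\qquad(i,j)\in I\times J,$$
has entries in $[-2,2]$ and is within $2\eta$ of $Y$ on the queried entries. This program is feasible. Indeed, (14) gives
$$M_{ij}=\hat f_i^\top Q^{-1}b_j+(f_i-\hat f_i)^\top Q^{-1}\hat b_j+(f_i-\hat f_i)^\top Q^{-1}(b_j-\hat b_j).$$
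The first two terms have the required form, and the third has magnitude at most $4\delta^2/\sigma=\eta$.

The matrix $X$ has rank at most $2r\le d$. Its SVD gives $X_{ij}=\langle x_i,y_j\rangle$ with $\|y_j\|\le1$ and $\|x_i\|\le2\sqrt{|J|}\le3T$. Return the vectors $y_j$, rounded to $\Gamma$. Every row of $I$ is then explained, with error at most $3\eta\le\gamma$.

Finally, fix any possible output whose unexplained rows have weight above $\beta$. The probability that no draw is such a row is at most $e^{-\beta w}$. There are at most $|\Gamma|^\ell$ possible outputs, so the probability that one of these outputs explains all of $I$ is at most $e^{-L}$. ∎

### A.3 Lemmas for Theorem 3

The first lemma is a matrix version of the leave-one-out bound on leverage scores, as in [16].

**Lemma 1.** *Inequality (2) holds.*

*Proof.* Let $S=H+P_1+\dots+P_w$. Let $\lambda_1,\dots,\lambda_d\ge0$ be the eigenvalues of $S^{-1}P_0$, and let $\Lambda$ be their sum. Then
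$$\mathrm{tr}\big[(S+P_0)^{-1}P_0\big]=\sum_t\frac{\lambda_t}{1+\lambda_t}\ge\frac\Lambda{1+\Lambda}\ge\frac12\min\{1,\Lambda\}.$$
The $w+1$ quantities $\mathrm{tr}[(S+P_0)^{-1}P_t]$, for $t=0,\dots,w$, are identically distributed and sum to at most $d$. So the left side has expectation at most $d/(w+1)$. ∎

**Lemma 2.** *Inequality (3) holds.*

*Proof.* The right side of (3) is a nonnegative quadratic function of $x$, with Hessian $2V$ and minimizer $\hat x$. It therefore equals its minimum value plus $\|x-\hat x\|_V^2$. ∎
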